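# On the Faithfulness Needed for Causal Discovery with Few Conditional Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based methods recover a causal graph from observational data through conditional independence (CI) tests. Franquesa Monés, Zhang and Uhler recently showed that $O(p^{s+4})$ tests suffice, where $p$ is the number of nodes and $s$ is the size of the largest undirected clique of the essential graph. Their guarantee assumes faithfulness, and we show that their algorithm can fail on distributions for which the PC algorithm is correct. We give an algorithm that uses $O(p^{s+3})$ tests and needs two nodes to be dependent only when they are adjacent or have a common child in the conditioning set. This is strictly weaker than the restricted faithfulness that guarantees the correctness of PC. We also determine exactly which parts of restricted faithfulness allow $p^{O(s)}$ tests. In particular, without its collider part the graph remains identifiable, but $2^{\Omega(\sqrt p)}$ tests are needed even for $s=1$. Finally, for fixed $s$, we prove that assuming $\Theta(p^{s+3})$ individual dependences is necessary and sufficient to identify the essential graph, however many tests are allowed.

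## 1 Introduction

Causal systems are commonly modeled by directed acyclic graphs (DAGs). Conditional independences in observational data determine such a graph at best up to Markov equivalence, and the equivalence class is summarized by its *essential graph*. A constraint-based algorithm for this task has two costs: the CI tests that it performs, and the dependences that it must assume.

The PC algorithm (Spirtes et al., 2001) performs $p^{O(d)}$ tests on a graph of maximum degree $d$. It needs only *restricted faithfulness*, which concerns paths with at most two edges (Ramsey et al., 2006). Greedy Ancestral Search (GAS), due to Franquesa Monés et al. (2026), replaces $d$ by the undirected clique size $s$, which can be far smaller. Its guarantee, however, assumes full faithfulness: every active path must produce a dependence, whatever its length. This is demanding in finite samples (Uhler et al., 2013), in part because correlations can decay exponentially along a path. Franquesa Monés et al. give one unfaithful example on which GAS succeeds, and they leave open how its correctness condition compares with those of other algorithms.

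In this work, we show that few tests and weak assumptions can be had together. Our algorithm, *Greedy Sink Elimination* (GSE), uses $O(p^{s+3})$ tests, compared with the $O(p^{s+4})$ proved for GAS. It needs only two of the three parts of restricted faithfulness, and we prove that neither of the two can be dropped. We also determine, up to a factor depending only on $s$, how many dependences any method must assume.

The idea is as follows. GAS concludes that $w$ lies downstream whenever conditioning on $w$ destroys an independence. One accidental independence between distant nodes can therefore mislead it. GSE draws only a local conclusion from an independence: the two nodes are not adjacent and have no common child in the conditioning set. This suffices to recognize sinks. If a node cannot be a sink, then an independence inside its Markov blanket exposes it once at most $s$ nodes are left out.

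### 1.1 Related works

The closest work is that of Franquesa Monés et al. (2026), which builds on Shiragur et al. (2024). Besides the upper bound, they prove that every graph needs $2^{\Omega(s)}$ tests.

Our algorithm borrows from two other methods, both analyzed under faithfulness. The first is MARVEL (Mokhtarian et al., 2021), which uses $O(p^2+p\Delta^2 2^\Delta)$ tests for in-degree $\Delta$. From it we take recursive elimination and the use of tests inside a Markov blanket that condition on the candidate node. Blankets are found by total conditioning (Pellet and Elisseeff, 2008). The second is the membership test of Zhang et al. (2024). Our verification step uses essentially their conditioning sets, with additional pairs of nodes. Their proof relies on faithfulness and on Meek's conjecture (Chickering, 2002), so we give a different one, based on a reorientation step in the style of Dor and Tarsi (1992).

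A separate literature weakens faithfulness. Ramsey et al. (2006) isolated its adjacency and orientation parts. Raskutti and Uhler (2018) introduced the weaker sparsest Markov representation assumption, together with a search over all permutations. Greedy versions of that search require stronger assumptions (Solus et al., 2021; Lam et al., 2022). Teh et al. (2024) derive exact correctness conditions for PC, while Marx et al. (2021) and Hourican and Quax (2026) study relaxations of adjacency faithfulness. To our knowledge, no $p^{O(s)}$ bound was known under any of these conditions.

### 1.2 Organization

Section 2 fixes notation and Section 3 states the results. Section 4 presents and analyzes the algorithm. Section 5 gives the lower bounds, and Section 6 discusses limitations. The remaining proofs are in the appendices.

## 2 Preliminaries

### 2.1 Graph definitions

Let $\mathcal G$ be a DAG on $V=\{1,\dots,p\}$ with $p\ge2$. We write $a\sim b$ for adjacency and $\mathcal G[U]$ for an induced subgraph. Parents, children, ancestors and descendants are denoted by $\mathrm{Pa},\mathrm{Ch},\mathrm{Anc},\mathrm{Des}$, and square brackets include the argument. The set $\mathrm{Pa}[v]$ is the *family* of $v$. A *v-structure* is a triple $a\to c\leftarrow b$ with $a\not\sim b$.

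A set $U$ is a *prefix set* if $\mathrm{Anc}[U]=U$. The *Markov blanket* of $q$ in a prefix set $U\ni q$ is
$$\mathrm{Mb}_U[q]=\bigcup_{c\in \mathrm{Ch}[q]\cap U}\mathrm{Pa}[c].$$
The *moral graph* of a DAG joins two nodes whenever some family contains both.

### 2.2 Markov equivalence classes

For distinct $a,b$, the *test* $(a,b\mid W)$ asks whether $a\perp b\mid W\setminus\{a,b\}$. It is *separated* in $\mathcal G$ if the corresponding d-separation holds. A distribution $\mathbb P$ is *Markov* to $\mathcal G$ if every separated test is an independence, and *faithful* if the converse also holds. Answers are stored, so we count distinct tests.

Our algorithm uses only these pairwise tests, but our lower bounds also allow tests between sets. By weak union, decomposition and contraction, $A\perp B\mid S$ holds exactly when all its *constituents* hold. These are the tests $(a,b\mid W)$ with $a\in A$, $b\in B$ and $S\subseteq W\subseteq A\cup B\cup S$.

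Let $[\mathcal G]$ be the Markov equivalence class and $\mathcal E(\mathcal G)$ its essential graph. An edge is directed in $\mathcal E(\mathcal G)$ exactly when all members of $[\mathcal G]$ orient it alike. Let $s=s(\mathcal G)\ge1$ be the size of the largest undirected clique of $\mathcal E(\mathcal G)$. We use five standard facts.

- **(F1)** Two DAGs are equivalent exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990).
- **(F2)** No triangle of an essential graph has exactly one directed edge (Andersson et al., 1997).
- **(F3)** Call $x\to y$ *covered* if $\mathrm{Pa}(y)=\mathrm{Pa}[x]$. Two DAGs are equivalent exactly when a sequence of covered edge reversals connects them (Chickering, 1995).
- **(F4)** The test $(a,b\mid W)$ is separated exactly when $W\setminus\{a,b\}$ separates $a$ from $b$ in the moral graph of $\mathcal G[\mathrm{Anc}[W\cup\{a,b\}]]$ (Lauritzen, 1996, Proposition 3.25).
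- **(F5)** Every DAG has a faithful Gaussian distribution (Spirtes et al., 2001).

### 2.3 Faithfulness conditions

*Restricted faithfulness* consists of three conditions.

- **(A) Adjacency.** If $a\sim b$, then $a\not\perp b\mid W$ for all $W$.
- **(C) Collider.** If $a\to c\leftarrow b$ is a v-structure, then $a\not\perp b\mid W$ whenever $c\in W$.
- **(N) Non-collider.** If $a\sim c\sim b$, $a\not\sim b$, and the triple is not a v-structure, then $a\not\perp b\mid W$ whenever $c\notin W$.

Call $(a,b\mid W)$ *moral* in $\mathcal G$ if $a\sim b$ or if $a$ and $b$ have a common child in $W$. Conditions (A) and (C) together say that every moral test is a dependence. A moral test is never separated, and by (F1) equivalent DAGs have the same moral tests.

The *sparsest Markov representation* assumption (SMR) says that every DAG outside $[\mathcal G]$ to which $\mathbb P$ is Markov has more edges than $\mathcal G$.

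## 3 Main results

**Theorem 1.** *Let $\mathbb P$ be Markov to $\mathcal G$ and satisfy (A) and (C). Without being given $s$, GSE outputs $\mathcal E(\mathcal G)$ using $O(p^{s+3})$ CI tests, with an absolute implied constant. This remains true if all tests that are neither separated nor moral are answered arbitrarily.*

The running time is $p^{s+O(1)}$. Since (C) and (N) are usually assumed together, one might expect either to be enough. Indeed, (A) and (N) also identify the essential graph. They determine the skeleton, and a triple with nonadjacent endpoints is a v-structure exactly when the endpoints are independent given some set omitting the middle node. The cost of finding the graph, however, is very different.

**Theorem 2.** *Consider randomized adaptive algorithms that output $\mathcal E(\mathcal G)$ with probability at least $2/3$ whenever $s(\mathcal G)=1$, $\mathbb P$ is Markov to $\mathcal G$, and the stated assumptions hold.*

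1. *Under (A) and (N), they need $2^{\Omega(\sqrt p)}$ tests in the worst case.*
2. *Under (A) and SMR, they need $\Omega(2^{p/2})$ tests in the worst case, even if $\mathbb P$ is a nondegenerate Gaussian on $\mathbb R^p$.*

**Corollary 1.** *Given the Markov property, a subset of the conditions (A), (C), (N) allows the essential graph to be learned with $p^{O(s)}$ tests if and only if it contains (A) and (C).*

We next count individual dependences. Fix $s$. A *dependence assumption* assigns to every DAG with $s(\mathcal G)\le s$ a set $D(\mathcal G)$ of tests that are not separated in $\mathcal G$. A distribution *satisfies it for $\mathcal G$* if it is Markov to $\mathcal G$ and every test in $D(\mathcal G)$ is a dependence. The assumption is *identifying* if no distribution satisfies it for two inequivalent DAGs. Its *size* is $\max_{\mathcal G}|D(\mathcal G)|$. Faithfulness and restricted faithfulness both have size exponential in $p$.

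**Theorem 3.** *For fixed $s\ge1$, the smallest size of an identifying dependence assumption is $\Theta(p^{s+3})$. Under one assumption of this size, $O(p^{s+3})$ tests recover the essential graph when $s$ is given.*

The lower bound places no limit on the number of tests. It also implies that, for fixed $s$, the test count in Theorem 1 has optimal order among deterministic algorithms.

The next result, proved in Appendix B, shows that Theorem 1 cannot be obtained by analyzing GAS more carefully.

**Proposition 1.** *Some Gaussian distribution is Markov to a DAG and satisfies (A), (C) and (N), yet GAS does not return the essential graph. Another is Markov to a DAG and satisfies (A) and (C) but not (N).*

Finally, the tolerance of arbitrary answers gives a finite-sample guarantee, proved in Appendix C.

**Corollary 2.** *Let $\mathbb P$ be a centered nondegenerate Gaussian on $\mathbb R^p$ that is Markov to $\mathcal G$. Suppose every moral test has partial correlation at least $\lambda$ in absolute value. Then $2p+O(\lambda^{-2}(s\log p+\log(1/\delta)))$ samples suffice for GSE, with threshold $\lambda/2$ and sample splitting, to output $\mathcal E(\mathcal G)$ using $O(p^{s+3})$ tests with probability at least $1-\delta$.*

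### 3.1 Outline of methods

**Upper bound.** We remove sinks one at a time. The nodes that hide an independence in the blanket of a non-sink form an undirected clique, so there are at most $s$ of them. They exist only if the blanket is a family, so at most $p$ blankets need a long search. Since $s$ is unknown, we try increasing guesses and verify each result.

**Lower bounds.** For Theorem 2, we add accidental independences that make all easily found independences the same across many graphs. For Theorem 3, we construct distributions that are Markov to two graphs at once. An identifying assumption must rule out each of these, and a single dependence rules out very few.

## 4 Upper bound

### 4.1 Recognizing a sink

We begin with two elementary lemmas.

**Lemma 1.** *Let $U$ be a prefix set and $q\in U$. If $\mathrm{Mb}_U[q]\subseteq W\subseteq U$ and $y\in U\setminus \mathrm{Mb}_U[q]$, then $(q,y\mid W)$ is separated.*

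*Proof.* The moral graph in (F4) is a subgraph of the moral graph of $\mathcal G[U]$. In the latter, the neighbors of $q$ are $\mathrm{Mb}_U[q]\setminus\{q\}$, and all of them are conditioned on. ∎

Thus, for distinct $q,y\in U$, the test $(q,y\mid U)$ is moral if $y\in\mathrm{Mb}_U[q]$ and separated otherwise.

**Lemma 2.** *Let $U$ be a prefix set of $\mathcal G$. Replacing $\mathcal G[U]$ by a DAG with the same skeleton and v-structures gives a member of $[\mathcal G]$.*

*Proof.* No edge enters $U$, so the result is acyclic. A v-structure with its collider in $U$ lies entirely in $U$. All other nodes keep their parents. Apply (F1). ∎

Call $q\in U$ a *possible sink* of $U$ if some DAG in $[\mathcal G]$ has $U$ as a prefix set and gives $q$ no child in $U$. For $q\in F\subseteq V$, define
$$T_k(q,F)=\{(a,b\mid W):\ \{q,a,b\}\subseteq W\subseteq F,\ |F\setminus W|=k\}.$$
Here $q$ may equal $a$ or $b$.

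**Lemma 3.** *Let $U$ be a prefix set of $\mathcal G$, let $q\in U$, and let $F=\mathrm{Mb}_U[q]$.*

1. *If $q$ is a possible sink of $U$, then all tests in all $T_k(q,F)$ are moral.*
2. *Otherwise, $T_k(q,F)$ contains a separated test for some $k\le s$.*
3. *If $F$ is not a family of $\mathcal G$, then $T_0(q,F)$ contains a separated test.*

*Proof.* For part 1, pass to an equivalent DAG in which $q$ is a sink of the prefix set $U$. This changes neither the moral tests nor $F$, and now $F=\mathrm{Pa}[q]$. Two nodes of $F$ are either adjacent, because one of them is $q$, or have $q$ as a common child.

For parts 2 and 3, fix a topological order. Let $c_0=q,c_1,\dots,c_m$ list $\mathrm{Ch}[q]\cap U$ in this order, and put
$$W_j=F\setminus\{c_{j+1},\dots,c_m\}.$$
Then $\mathrm{Pa}[c_j]\subseteq W_j$. Call $j$ *full* if equality holds.

Suppose that $i,\dots,m$ are all full, and let $Q=\{c_i,\dots,c_m\}$. Then $Q$ is a clique, and each of its members has exactly $F\setminus Q$ as its parents outside $Q$. In particular, $F\setminus Q$ is disjoint from $\mathrm{Des}[Q]$.

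We claim that reorienting $Q$ along any order gives a member of $[\mathcal G]$. The new graph has a topological order that lists $V\setminus\mathrm{Des}[Q]$, then $Q$, then the remaining nodes. An edge $x\to y$ inside $Q$ lies in no v-structure, before or after the change, since every other parent of $y$ is in $F$ and hence adjacent to $x$. The claim follows from (F1). So $Q$ is an undirected clique of $\mathcal E(\mathcal G)$, and $|Q|\le s$.

If every index is full, then $F=\mathrm{Pa}[c_m]$ is a family, and placing $q$ last in $Q$ shows that $q$ is a possible sink. In both parts 2 and 3 there is therefore a largest index $j$ that is not full, and in part 3 it is $j=m$. Let $K=\{c_{j+1},\dots,c_m\}$, so that $|K|\le s$. It remains to find a separated test $(a,b\mid W_j)$ with $a,b\in W_j$.

The prefix set $U'=U\setminus\mathrm{Des}[K]$ contains $W_j=F\setminus K$. Hence
$$B:=\mathrm{Mb}_{U'}[q]=\bigcup_{i\le j}\mathrm{Pa}[c_i]\subseteq W_j .$$
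If there is a node $y\in W_j\setminus B$, then $(q,y\mid W_j)$ is separated by Lemma 1.

Otherwise $W_j=B$, so no node of $W_j$ comes after $c_j$. Since $j$ is not full, there is a node $y\in W_j\setminus\mathrm{Pa}[c_j]$. Apply Lemma 1 to the initial segment of the order that ends at $c_j$. It shows that $(c_j,y\mid W_j)$ is separated. ∎

### 4.2 Learning with a bound on the clique size

> **Algorithm 1:** Eliminate($\ell$)
>
> 1. Set $U\leftarrow V$, and let $\mathcal H$ be the empty graph on $V$.
> 2. While $U\ne\varnothing$, examine the nodes $q\in U$ in increasing order:
>    - Let $F$ consist of $q$ and all $y\in U\setminus\{q\}$ for which $(q,y\mid U)$ is answered "dependent".
>    - For $k=0,\dots,\ell$ in turn, perform the tests in $T_k(q,F)$. At the first answer "independent", reject $q$ and move to the next node.
>    - If $q$ is not rejected, set $\mathrm{Pa}_{\mathcal H}[q]\leftarrow F$, remove $q$ from $U$, and restart step 2.
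>    - If every node of $U$ has been rejected, return "fail".
> 3. Return $\mathcal H$.

Any returned graph is acyclic, because each node is removed before its parents.

We now list the tests that decide the outcome. Put $U_1=V$. Recursively, let $q_i$ be the smallest possible sink of $U_i$, and let $U_{i+1}=U_i\setminus\{q_i\}$. Each $U_i$ is a prefix set of some member of $[\mathcal G]$, in which we take its blankets. Define two sets.

- $D_\ell(\mathcal G)$ contains, for every $i$, the moral tests $(a,b\mid U_i)$ with $a,b\in U_i$, and all of $T_k(q_i,\mathrm{Mb}_{U_i}[q_i])$ for $k\le\ell$.
- $I(\mathcal G)$ contains, for every $i$, the separated tests $(a,b\mid U_i)$ with $a,b\in U_i$. For each $q\in U_i$ that is not a possible sink, it also contains one separated test from $T_k(q,\mathrm{Mb}_{U_i}[q])$, with $k$ as small as possible.

By Lemma 3, all tests in $D_\ell(\mathcal G)$ are moral. For any fixed $F$,
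$$\Big|\bigcup_{q\in F}\bigcup_{k\le\ell}T_k(q,F)\Big|\le\sum_{k\le\ell}p^{k+2}\le2p^{\ell+2}.\tag{1}$$
Hence $|D_\ell(\mathcal G)|=O(p^{\ell+3})$. Also $|I(\mathcal G)|=O(p^3)$.

**Lemma 4.** *Eliminate($\ell$) performs $O(p^{\ell+4})$ tests, whatever the answers. Suppose that $\ell\ge s$, that the tests in $D_\ell(\mathcal G)$ are answered "dependent", and that those in $I(\mathcal G)$ are answered "independent". Then it returns a member of $[\mathcal G]$ after $O(p^{\ell+3})$ tests.*

*Proof.* At most $p^2$ pairs $(U,q)$ are examined, so the first bound follows from (1).

For correctness, we show by induction that round $i$ starts with $U=U_i$, and that some $\mathcal G'\in[\mathcal G]$ has $U_i$ as a prefix set and agrees with $\mathcal H$ on the parents of all removed nodes. In round $i$, every computed set $F$ equals $\mathrm{Mb}_{U_i}[q]$. By Lemma 3 and the hypothesis, the nodes before $q_i$ are rejected and $q_i$ is not. By Lemma 2, we may change $\mathcal G'$ inside $U_i$ so that $q_i$ is a sink there. Its family is then $F$, which completes the induction. Thus $\mathcal H\in[\mathcal G]$.

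Computing blankets and performing the tests with $k=0$ costs $O(p^4)$ tests in total. Every $U_i$ is a prefix set of the final graph $\mathcal H$, so Lemma 3 applies with $\mathcal H$ in place of $\mathcal G$. If $F$ is not a family of $\mathcal H$, then $T_0(q,F)$ contains a separated test. In that case $q$ is not a possible sink, and it is rejected at $k=0$ by the definition of $I(\mathcal G)$. So at most $p$ different sets $F$ reach $k\ge1$. By (1), they account for at most $2p^{\ell+3}$ tests. ∎

### 4.3 Learning the essential graph via GSE

For $\ell<s$, Eliminate may return a wrong graph, so its output must be checked. Let $\mathcal F(\mathcal H)$ consist of the sets $\mathrm{Pa}_{\mathcal E(\mathcal H)}(v)\cup Q$, where $v\in V$ and $Q$ is an undirected clique of $\mathcal E(\mathcal H)$ containing $v$. If $s(\mathcal H)\le\ell$, then $|\mathcal F(\mathcal H)|\le2p^\ell$.

Every family of every $\mathcal H'\in[\mathcal H]$ belongs to $\mathcal F(\mathcal H)$. Indeed, take two parents of $v$ in $\mathcal H'$ whose edges to $v$ are undirected in $\mathcal E(\mathcal H)$. They are adjacent, since otherwise they would form a v-structure. Their edge is undirected by (F2).

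> **Algorithm 2:** Greedy Sink Elimination (GSE)
>
> For $\ell=1,\dots,p$, run Eliminate($\ell$). If it returns a DAG $\mathcal H$ with $s(\mathcal H)\le\ell$, fix a topological order of $\mathcal H$ and check:
>
> - **(V1)** For all $a\not\sim_{\mathcal H}b$ with $a$ before $b$, the test $(a,b\mid\mathrm{Pa}_{\mathcal H}(b))$ is answered "independent".
> - **(V2)** Every test $(a,b\mid F)$ with $a,b\in V$ and $F\in\mathcal F(\mathcal H)$ that is moral in $\mathcal H$ is answered "dependent".
>
> If both checks pass, return $\mathcal E(\mathcal H)$.

**Lemma 5.** *Among the tests in (V1) and (V2), suppose that those separated in $\mathcal G$ are answered "independent" and those moral in $\mathcal G$ are answered "dependent". Then both checks pass if and only if $\mathcal H\in[\mathcal G]$.*

*Proof.* If $\mathcal H\in[\mathcal G]$, the tests in (V1) are separated and those in (V2) are moral, so both checks pass. Conversely, suppose that they pass. We first record two consequences of (V1).

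- **(P1)** Nodes adjacent in $\mathcal G$ are adjacent in $\mathcal H$.
- **(P2)** If $a\to c\leftarrow b$ in $\mathcal G$ and $a\not\sim_{\mathcal H}b$, then $a\to c\leftarrow b$ in every member of $[\mathcal H]$.

To see this, let $a\not\sim_{\mathcal H}b$ with $a$ before $b$. Their test in (V1) is not moral in $\mathcal G$, which gives (P1). For the same reason, a common child $c$ in $\mathcal G$ is not in $\mathrm{Pa}_{\mathcal H}(b)$. By (P1), $c$ is adjacent in $\mathcal H$ to both nodes. It therefore comes after both, which gives (P2).

Say that a prefix set $U$ of $\mathcal G$ is *matched* if some $\mathcal H'\in[\mathcal H]$ has $U$ as a prefix set and agrees with $\mathcal G$ on the parents of all nodes outside $U$. The set $V$ is matched. We show that if $U$ is matched and $z$ is a sink of $\mathcal G[U]$, then $U\setminus\{z\}$ is matched. It follows that $\varnothing$ is matched, that is, $\mathcal G\in[\mathcal H]$.

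Let $c$ be the last node of $\mathrm{Pa}_{\mathcal G}[z]$ in a topological order of $\mathcal H'$, and let $F=\mathrm{Pa}_{\mathcal H'}[c]\in\mathcal F(\mathcal H)$. We claim that
$$\mathrm{Pa}_{\mathcal G}[z]\subseteq F\subseteq U.$$
The second inclusion holds because $U$ is a prefix set of $\mathcal H'$. If the first fails, some other node $x\in\mathrm{Pa}_{\mathcal G}[z]$ is not adjacent to $c$ in $\mathcal H$. By (P1), neither $x$ nor $c$ is $z$. Then (P2) gives $c\to z$ in $\mathcal H'$, contrary to the choice of $c$.

For each $y\in U\setminus\mathrm{Pa}_{\mathcal G}[z]$, Lemma 1 now shows that $(z,y\mid F)$ is separated in $\mathcal G$. By (V2), this test is not moral in $\mathcal H$. Together with (P1), this has two consequences.

- The neighbors of $z$ in $\mathcal H'[U]$ are exactly $\mathrm{Pa}_{\mathcal G}(z)$.
- The graph $\mathcal H'[U]$ has no v-structure $z\to w\leftarrow y$, because such a $w$ would lie in $F$.

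Direct all edges of $\mathcal H'[U]$ at $z$ toward $z$. This creates no cycle. It destroys no v-structure, by the second consequence. It also creates none: a new one would be $x\to z\leftarrow x'$ with $x,x'\in\mathrm{Pa}_{\mathcal G}(z)$, and by (P2) this was already present. By Lemma 2 the resulting graph lies in $[\mathcal H]$, and it shows that $U\setminus\{z\}$ is matched. ∎

*Proof of Theorem 1.* By Lemma 5, any graph that GSE returns is correct. By Lemmas 4 and 5, it stops no later than $\ell=s$. The checks at level $\ell$ use $O(p^{\ell+2})$ tests. The total is therefore
$$\sum_{\ell<s}O(p^{\ell+4})+O(p^{s+3})=O(p^{s+3}).$$
Both lemmas constrain only the answers to separated and moral tests. ∎

## 5 Lower bounds

We use two tools. The first is a standard hiding argument.

**Lemma 6.** *Draw $(\mathcal G,\mathbb P)$ from a finite collection, and let $\mathcal I_0$ be a set of tests that are independences of every $\mathbb P$ in the collection. Suppose that each other test is an independence with probability at most $\varepsilon$, and that each essential graph has probability at most $\varepsilon$. Then an algorithm using at most $N$ tests succeeds with probability at most $(N+1)\varepsilon$.*

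*Proof.* Fix the algorithm's random bits. Run it for at most $N$ tests, answering "independent" exactly when all constituents of the query lie in $\mathcal I_0$. This fixes a list of queries and at most one output. An answer "independent" is always correct. An answer "dependent" is wrong only if a fixed constituent outside $\mathcal I_0$ is an independence. So the real run differs from this one with probability at most $N\varepsilon$, and the fixed output is correct with probability at most $\varepsilon$. ∎

The second tool is the *product* of distributions on $V$: sample the factors independently, and give each node the vector of its values. A test is an independence of the product exactly when it is an independence of every factor. In particular, a product of distributions Markov to $\mathcal G$ is Markov to $\mathcal G$. A *factor on* a DAG means a Gaussian faithful to it, which exists by (F5). Nodes not mentioned in a factor receive independent noise.

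### 5.1 Learning without the collider condition

*Proof of Theorem 2, part 1.* Take the largest $k$ with $2k^2+4k\le p$, and assume $k\ge2$. Fix disjoint sets $J,I,R$ of sizes $2k,2k,2k^2$. Any other nodes are isolated.

**The graph.** Choose independent uniform splits into halves,
$$J=L_1\sqcup L_4,\qquad I=L_2\sqcup L_6,\qquad R=L_3\sqcup L_5.$$
Split $L_3$ uniformly into sets $Q_j$ of size $k$, indexed by $j\in L_4$. The DAG $\mathcal G$ has all edges
$$L_1\to L_2,\quad L_2\to L_3,\quad Q_j\to j,\quad L_1\cup\dots\cup L_4\to L_5,\quad J\cup R\to L_6,$$
and no others. Each parent of a node has a nonadjacent co-parent in its own layer. Thus every edge lies in a v-structure, and $s=1$.

Let $\mathcal I_0$ contain all tests between two nodes of $J$, all tests $(i,i'\mid W)$ with $i,i'\in I$ and $W\supseteq J\cup R$, and all tests with an isolated endpoint. This set does not depend on the random choices.

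**The distribution.** Call a path of $\mathcal G$ *allowed* if it has at most one node in $J$ and no segment $i\to x\leftarrow i'$ with $i,i'\in I$. Let $\mathbb P$ be the product of the following factors.

- A factor on each allowed path.
- A *mixing factor* for each ordered choice of distinct $i,i'\in L_2$ and distinct $r,r'\in R$. In it, $X_i,X_{i'}$ and all noise terms are independent standard normals, and
$$X_r=X_i+X_{i'}+\epsilon,\qquad X_{r'}=X_i-X_{i'}+\epsilon'.$$
If $r\in Q_j$, we also set $X_j=X_r+\epsilon''$.

Each factor is Markov to $\mathcal G$. Each also satisfies the independences in $\mathcal I_0$, as follows. No factor involves two nodes of $J$. Between two nodes of $I$, an allowed path has a non-collider in $J\cup R$, because $I$ spans no edge and two consecutive nodes cannot both be colliders. In a mixing factor, the precision matrix of $(X_i,X_{i'})$ given $(X_r,X_{r'})$ is three times the identity, and $X_j$ adds no information.

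Every edge is an allowed path. Two nodes of $J$ have only common children as common neighbors, so every triple in (N) is also an allowed path. Hence $\mathbb P$ satisfies (A) and (N).

**The other independences.** Let $(a,b\mid W)\notin\mathcal I_0$ be an independence, with $a,b\notin W$. It must block every allowed path from $a$ to $b$. We claim that one of the following events occurs:
$$\begin{aligned}
E_1&:\ W\cap I=L_2,\\
E_2&:\ W\cap L_5=\varnothing\text{ and }Q_j\subseteq W\text{ for some }j\in L_4,\\
E_3&:\ W\cap J=L_1.
\end{aligned}$$
The pair is nonadjacent and not contained in $J$. Up to symmetry, six cases remain.

1. *Both nodes are in $L_3$, both are in $L_5$, or $a\in L_1$ and $b\in L_3$.* Each node of $L_2$ is a non-collider between them, and each node of $L_6$ is a common child. This gives $E_1$.
2. *$a\in L_2$ and $b\in L_4$.* The paths $a\to q\to b$ for $q\in Q_b$, and $a\to t\leftarrow b$ for $t\in L_5$, give $E_2$.
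3. *$a\in L_3$ and $b\in L_4$.* Their common children $L_5\cup L_6$ lie outside $W$. The paths $a\leftarrow i\to q\to b$, for $i\in L_2$ and $q\in Q_b$, force $L_2\subseteq W$ or $Q_b\subseteq W$. This gives $E_1$ or $E_2$.
4. *Both nodes are in $L_6$.* Their common parents force $J\cup R\subseteq W$. The test is then in $\mathcal I_0$, a contradiction.
5. *$a\in L_2$ and $b\in L_6$.* Paths with two edges force $L_1\cup R\subseteq W$. The paths $a\to t\leftarrow j\to b$, for $t\in L_5$ and $j\in L_4$, then force $L_4\subseteq W$. Again the test is in $\mathcal I_0$.
6. *Both nodes are in $L_2$.* Their common parents force $L_1\subseteq W$. A mixing factor with $r\in W$ and $r'\notin W$ makes them dependent, so $W\cap R$ is $R$ or $\varnothing$. If it is $R$, the paths $a\to t\leftarrow j\to t'\leftarrow b$, with distinct $t,t'\in L_5$, force $L_4\subseteq W$ and put the test in $\mathcal I_0$. So it is empty. If some $j\in L_4$ were in $W$, a mixing factor with $r\in Q_j$ would make the pair dependent. This gives $E_3$.

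For fixed $W$, each of $E_1$ and $E_3$ has probability at most $\binom{2k}{k}^{-1}\le2^{-k}$. For $E_2$, treat each of the $k$ sets $Q_j$ separately and condition on $Q_j\cup L_5$. This gives
$$\Pr(E_2)\le k\binom{k^2+k}{k}^{-1}\le k(k+1)^{-k}\le2^{-k}.$$
The essential graph determines $L_1$, so each essential graph has probability at most $2^{-k}$. Lemma 6 with $\varepsilon=3\cdot2^{-k}$ completes the proof. ∎

Part 2 is proved in Appendix A.

*Proof of Corollary 1.* Theorem 1 gives sufficiency, and part 1 of Theorem 2 rules out every subset that omits (C). For subsets that omit (A), take three bits that are uniform subject to having even parity, and add isolated nodes. Any two of the bits are independent, but dependent given the third. The distribution is Markov to each of the three possible v-structures and satisfies (C) and (N) for each. So the essential graph is not identifiable. ∎

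### 5.2 The number of assumed dependences

The proof uses a familiar principle from decision tree complexity: certificates for different outputs must conflict (see Buhrman and de Wolf, 2002).

*Proof of Theorem 3.* For the upper bound, take $D(\mathcal G)=D_s(\mathcal G)$. The Markov property supplies the independences in $I(\mathcal G)$. By Lemma 4, Eliminate($s$) returns a member of $[\mathcal G]$ after $O(p^{s+3})$ tests. In particular, the assumption is identifying.

For the lower bound, let $D$ be identifying. We may assume that its tests are pairwise, since replacing a test between sets by a non-separated constituent only strengthens the assumption. Put $n=\lfloor(p-s)/(s+4)\rfloor$ and assume $n\ge4$. Fix a partition $V=Z\sqcup M$ with $|M|=n(s+1)+s$, so that $|Z|\ge3n$.

**The graphs.** A *layout* $\omega$ consists of distinct nodes $u_1,\dots,u_n\in Z$ and an ordering of $M$. We cut the ordering into single nodes $w_i$ and blocks $K_i$ of size $s$:
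$$K_0,\ w_1,\ K_1,\ \dots,\ w_n,\ K_n.$$
The DAG $\mathcal G_\omega$ has all forward edges within $M$ and all edges from $Z$ to $M$, except for the edges $u_i\to w_i$. Its covered edges join consecutive nodes of one block, and reversing such an edge only reorders that block. By (F3), $s(\mathcal G_\omega)=s$. Let $\tau_i(\omega)$ be the separated test $(u_i,w_i\mid\mathrm{Pa}(w_i))$.

Fix $1\le j\le n/4$. Call $i$ *inner* if $j<i\le n-j$. There are $t=n-2j\ge n/2$ inner indices. The *inner segment* of the ordering is $K_j,w_{j+1},\dots,w_{n-j},K_{n-j}$. Call a layout $\omega'$ a *$j$-partner* of $\omega$ if

- the two orderings agree outside the inner segment,
- $u_i'=u_i$ whenever $i$ is not inner, and
- the sets $\{u_i,w_i:i\text{ inner}\}$ and $\{u_i',w_i':i\text{ inner}\}$ are disjoint.

This relation is symmetric, and all layouts have the same positive number of partners. Partners give different skeletons.

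**A distribution for two partners.** Write $\mathcal G=\mathcal G_\omega$ and $\mathcal G'=\mathcal G_{\omega'}$. Let $\mathbb P$ be the product of

- a factor on the DAG formed by their common directed edges,
- a factor on each single edge whose endpoints are adjacent in both graphs, and
- a factor on the path $u_i,x,w_i$ of $\mathcal G$, for each $i$ and each $x\in M\setminus\{w_i\}$, and likewise for $\mathcal G'$.

Every factor is Markov to both graphs. For the last kind, the path lies in both graphs if $i$ is not inner. If $i$ is inner, its three nodes form a clique in the other graph.

Consider an independence $(a,b\mid W)$ of $\mathbb P$, with $a,b\notin W$. The pair is nonadjacent in at least one graph. Let $r$ be the first node of $M$, which is the same in both layouts.

If $a,b\in Z$, the common edges $a\to r\leftarrow b$ and $r\to x$, for $x\in M\setminus\{r\}$, force $W\subseteq Z$. The test is then separated in both graphs.

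If the pair is $\{u_i,w_i\}$, the path factors force $W\cap M$ to be exactly the set of nodes of $M$ before $w_i$. In particular, $r\in W$. For each $z\in Z\setminus\{u_i\}$, the common path $u_i\to r\leftarrow z\to w_i$ then forces $z\in W$. So the test is $\tau_i(\omega)$. By symmetry, the only remaining possibility is a test $\tau_i(\omega')$.

Since $D$ is identifying, $D(\mathcal G)\cup D(\mathcal G')$ contains an independence of $\mathbb P$. Neither set contains a test that is separated in its own graph. Hence, for some inner $i$,
$$\tau_i(\omega')\in D(\mathcal G_\omega)\quad\text{or}\quad\tau_i(\omega)\in D(\mathcal G_{\omega'}).$$
Now draw $\omega$ uniformly, and let $\omega'$ be a uniform $j$-partner of it. The pair is exchangeable, so
$$\Pr\big[\tau_i(\omega')\in D(\mathcal G_\omega)\text{ for some inner }i\big]\ge\tfrac12.\tag{2}$$

**Counting.** Fix $\omega$ and a test $\tau$. The size of its conditioning set determines the only index $i$ for which $\tau=\tau_i(\omega')$ is possible. Suppose that $i$ is inner, and put $h=i-j\in\{1,\dots,t\}$.

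The node $u_i'$ is uniform among at least $2n$ nodes. Independently, $w_i'$ is uniform among $(t+1)s\ge n/2$ nodes. Given all the nodes $u'$ and $w'$, the other $(t+1)s$ nodes of the inner segment are uniformly ordered. The test $\tau$ prescribes which $hs$ of them precede $w_i'$. Therefore
$$\Pr[\tau_i(\omega')=\tau\mid\omega]\le n^{-2}\binom{(t+1)s}{hs}^{-1}\le n^{-2}\binom{t+1}{h}^{-s}.$$

The case $h\in\{1,t\}$ occurs only for $j=\min(i-1,n-i)$, and then $\binom{t+1}{h}^s\ge(n/2)^s$. For every other $j$ at which $i$ is inner,
$$\binom{t+1}{h}^s\ge(t^2/2)^s\ge\tfrac12(n/2)^{s+1}.$$
Summed over $j$, the probabilities for one test are thus at most $2n^{-2}(2/n)^s$. Summing (2) over $j$ and taking a union bound over $D(\mathcal G_\omega)$ gives
$$\max_{\mathcal G}|D(\mathcal G)|\ \ge\ \lfloor n/4\rfloor\,(n/2)^{s+2}.$$
For fixed $s$, this is $\Omega(p^{s+3})$. ∎

To deduce the claim about test counts, take a deterministic algorithm that is correct under faithfulness whenever $s(\mathcal G)\le s$. Let $D(\mathcal G)$ be the set of its queries answered "dependent" on a distribution faithful to $\mathcal G$. Any distribution that satisfies $D$ for $\mathcal G$ produces the same run. So $D$ is identifying, and the algorithm performs $\Omega(p^{s+3})$ tests on some graph.

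## 6 Discussion

We showed that a test count governed by the undirected clique size does not require dependence along long paths. The adjacency and collider conditions suffice, and they are exactly the parts of restricted faithfulness that such a bound requires. For fixed $s$, the number of dependences that must be assumed has the same order as the number of tests that GSE performs.

**Limitations and future work.** Our results are theoretical, and we report no experiments. GSE conditions on large sets, so Corollary 2 does not cover the case of fewer samples than variables. We improve the guarantee proved for GAS, but we do not claim that GSE succeeds on every distribution on which GAS does. The constructions in Section 5 use vector-valued Gaussian nodes, and we do not know whether the same bounds hold for scalar Gaussian nodes. It is also open whether the exponent $\sqrt p$ in Theorem 2 can be increased.

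## Appendix A: Omitted proof of lower bound

*Proof of Theorem 2, part 2.* Let $m=\lfloor p/2\rfloor\ge3$. Fix disjoint sets $I,R$ of size $m$, with one isolated node left over if $p$ is odd. Choose $I_1\subset I$ uniformly among the $2^m-m-2$ sets with $2\le|I_1|\le m-1$, and put $I_2=I\setminus I_1$. Let $\mathcal G$ have all edges $I_1\to R$ and $R\to I_2$. Every edge lies in a v-structure, so $s=1$.

Take independent pairs $(X_i,Y_i)$ for $i\in I$, with standard normal noise terms:

- For $i\in I_1$, let $X_i$ be standard normal and $Y_i=X_i+\epsilon_i$.
- For $i\in I_2$, let $Y_i$ be standard normal and $X_i=Y_i+\epsilon_i$.

Set $X_R=OY$ for a matrix $O\in SO(m)$. Given $X_{I_1}$, the vector $X_R$ has identity covariance. For $i\in I_2$, we have $X_i=(O^\top X_R)_i+\epsilon_i$. Thus $X$ is a nondegenerate Gaussian that is Markov to $\mathcal G$.

We claim that, for almost every $O$, the independences between nodes of $I\cup R$ are exactly the following:

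- **(a)** $(i,i'\mid W)$ with $i,i'\in I$ and $W\cap R\in\{\varnothing,R\}$;
- **(b)** $(r,r'\mid W)$ with $r,r'\in R$ and $W\cap I=I_1$.

Those in (a) always hold, since the pairs are independent and conditioning on $X_R$ is conditioning on $Y$. Those in (b) are separated.

Each partial covariance is real analytic on the connected manifold $SO(m)$. It therefore suffices to make each remaining one nonzero for some $O$. Any orthogonal matrix will do, because changing the sign of a row does not affect independence.

For a pair $i\in I$, $r\in R$, take a permutation matrix with $X_r=Y_i$. For the other pairs, take
$$X_r=(Y_i+Y_{i'})/\sqrt2,\qquad X_{r'}=(Y_i-Y_{i'})/\sqrt2,$$
and match the remaining coordinates by a permutation. Then $(X_i,X_{i'},X_r,X_{r'})$ is independent of all other variables.

For a test $(i,i'\mid W)$ outside (a), choose $r\in W$ and $r'\notin W$. The independent variables $X_i,X_{i'}$ are both correlated with $X_r$, so they are dependent given it.

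For a test $(r,r'\mid W)$ outside (b), consider $\mathrm{Var}(Y_i\mid X_{W\cap I})$. For $i\in I_1$ it is $1$ if $i\in W$ and $2$ otherwise. For $i\in I_2$ it is $1/2$ if $i\in W$ and $1$ otherwise. Both sets are nonempty and $W\cap I\ne I_1$, so two nodes $i,i'$ have different variances. With this choice, the partial covariance of $X_r,X_{r'}$ is half their difference. This proves the claim.

Fix such an $O$. Condition (A) holds by the claim. For SMR, let $X$ be Markov to a DAG $\mathcal H$ with no more edges than $\mathcal G$. By (A), the two skeletons agree.

Any two nodes of $R$ are d-separated in $\mathcal H$ by some set, and by the claim this set meets $I$ in $I_1$. So the nodes of $I_2$ are colliders between them and those of $I_1$ are not. Hence $R\to I_2$ in $\mathcal H$, and each node of $I_1$ has at most one parent.

Suppose that some $i\in I_1$ has a parent, and take another $i'\in I_1$. Then $\mathrm{Pa}_{\mathcal H}(i)\cup\mathrm{Pa}_{\mathcal H}(i')$ d-separates them and consists of one or two nodes of $R$. Since $m\ge3$, this contradicts the claim. Thus $\mathcal H=\mathcal G$, and SMR holds.

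Finally, let $\mathcal I_0$ consist of the tests in (a) and those with an isolated endpoint. Apply Lemma 6 with $\varepsilon=1/(2^m-m-2)$. ∎

## Appendix B: Examples without faithfulness

*Proof of Proposition 1.* For $k\in\{2,3\}$, let $\mathcal G$ consist of two internally disjoint directed paths from $a$ to $b$, each with $k$ edges. Consider linear Gaussian models on $\mathcal G$ with unit noise variances. Let $\Theta$ be the set of weight vectors that have no zero entry and whose two path products sum to zero. On $\Theta$ we have $a\perp b$.

The set $\Theta$ is rationally parametrized by all but one of the weights. Its closure contains every weight vector with a zero on each path. Indeed, reserve one zero on each path and perturb the other zeros. Then choose the two reserved weights so that the products are $\eta$ and $-\eta$, for sufficiently small $\eta\neq0$.

A test is an independence exactly when a certain covariance minor vanishes, and this minor is a polynomial in the weights. Take a dependence required by (A) or (C), or by (N) when $k=3$. Give weight $1$ to the one or two edges involved and weight $0$ to the rest. This point lies in the closure of $\Theta$ and has the required dependence. So the minor does not vanish identically on $\Theta$, and almost every choice of the free weights gives all these dependences at once.

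For $k=2$, conditions (A) and (C) hold, while $a\perp b$ violates (N).

For $k=3$, all three conditions hold. By (A) and (N), every internal node $w$ is correlated with both $a$ and $b$. Hence $a\not\perp b\mid w$.

GAS builds an ordered partition of $V$. It excludes from the first part every node that turns a marginal independence into a dependence, and it directs edges from earlier parts to later ones. Here the first part is therefore contained in $\{a,b\}$. If it is empty, GAS makes no progress. Otherwise, any edge between that part and an internal node is directed toward the internal node. But in $\mathcal E(\mathcal G)$ the edges at $a$ are undirected by (F3), and the edges at $b$ point into $b$. So GAS does not return $\mathcal E(\mathcal G)$. ∎

## Appendix C: Finite samples

*Proof of Corollary 2.* Split the data into two batches of size $n>p$. Use the first for Eliminate and the second for (V1) and (V2). Answer "independent" when the sample partial correlation $\hat\rho$ has absolute value below $\lambda/2$.

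With $k$ conditioning variables, $\hat\rho$ is distributed as the uncentered sample correlation of $n-k$ independent standard bivariate normal pairs with correlation $\rho$ (Anderson, 2003, Section 4.3). If the three empirical second moments are each within $\lambda/5$ of their means, then $|\hat\rho-\rho|\le2\lambda/5$. By Bernstein's inequality, a fixed separated or moral test is therefore answered wrongly with probability at most $6e^{-c(n-p)\lambda^2}$, for an absolute constant $c>0$.

In the first batch, Lemma 4 needs correct answers only on the fixed set $D_s(\mathcal G)\cup I(\mathcal G)$, which has size $O(p^{s+3})$. Given the first batch, the candidates at levels $1,\dots,s$ are fixed. Lemma 5 then needs correct answers on a fixed set of $O(p^{s+2})$ separated or moral tests in the second batch. A union bound and the proof of Theorem 1 give the result. ∎

As an illustration, take a stationary Gaussian Markov chain with lag-one correlation $\beta$. Its moral tests concern only adjacent nodes. Its precision matrix is proportional to a tridiagonal matrix with off-diagonal entries $-\beta$ and diagonal entries at most $1+\beta^2$. Marginalizing other nodes leaves the entry of an adjacent pair unchanged and cannot increase the diagonal. So Corollary 2 applies with $\lambda=|\beta|/(1+\beta^2)$ for every $p$. In contrast, a lower bound imposed on all non-separated tests could be at most $|\beta|^{p-1}$.
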